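# The Value of Look-ahead in Rate-Limited Online EV Charging under Real-time Pricing

Claude

*Autonomous unpublished manuscript*

*Abstract*—An electric vehicle (EV) is parked for a known number $T$ of slots, needs $c$ slots to charge at full rate, and sees the next $w$ real-time prices exactly. Prices are bounded but otherwise arbitrary. The owner minimizes the bill plus a linear penalty on missing energy. We show that whenever
$$n=\frac{T+w}{c+w}$$
is an integer and at least 2, the optimal competitive ratio equals that of a buyer who faces only $n$ prices, with no preview and no rate limit. For $w\ge c$, this value is optimal for $w-c+2$ consecutive values of $T$. For all other $T\ge 2c+w$, we determine the excess of the optimal ratio over 1 within a factor $n^2/(n^2-1)$, with $n$ rounded down. Our algorithm is deterministic, and the lower bound also covers randomized algorithms. The algorithm postpones purchases, reserves spare charging capacity for them inside the window, and cancels them when better prices appear. For $T\le 2c+w$ we give separate bounds and identify a regime in which look-ahead has no value. Under the conditions of the main exact result, we also obtain the optimal ratio for rate-limited one-way trading with look-ahead, and a sharp multiple-choice prophet inequality with foresight for arbitrarily dependent bounded rewards.

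## I. Introduction

A smart charger usually knows something about the future. The driver can enter a departure time, and prices for the next few slots may be announced in advance. Receding horizon control is designed to use such information. To judge any controller of this kind, we need to know how much the information can be worth.

Yi, Lin and Chen [1] found the optimal deterministic competitive ratio for minimizing charging cost plus dissatisfaction when neither the departure time nor any future price is known. They proved that the charging rate limit does not affect this ratio, by splitting the battery into independent unit problems. They raised the case of a known departure time as an open direction, and considered receding horizon control only as an experimental baseline.

We study their model with a known departure time and a look-ahead window. Without a rate limit the window is easy to use: never buy while a better price is in sight. With a rate limit, the better slot may lack room for the postponed energy. When the window is shorter than the charging time, it cannot even hold a full charge. The unit problems then compete for the spare capacity in the window, so they are no longer independent.

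Nevertheless, the answer is governed by the single number $(T+w)/(c+w)$. Our contributions are the following.

▷ In Sec. III and IV we state the model and reduce it to an online selection problem.

▷ In Sec. V-A we design an algorithm that postpones and cancels purchases within the rate limit. In Sec. V-B we prove the main result. Let $n=\lfloor (T+w)/(c+w)\rfloor\ge2$, and suppose that
$$T\le n(c+w)-\min\{c-1,w\},$$
as is the case whenever $c+w$ divides $T+w$. Then the optimal competitive ratio is the root $\pi_n>1$ of
$$\phi\Big(1-\frac1\pi\Big)=(\phi-1)\Big(1-\frac1{n\pi}\Big)^{n}.$$
Here $\phi=\min\{\alpha,p_{\max}\}/p_{\min}$, prices lie in $[p_{\min},p_{\max}]$, and $\alpha$ is the unit penalty. Without the condition on $T$, the optimal ratio lies between $\pi_n$ and $\pi_{n+1}$.

▷ In Sec. V-C we bound the optimal ratio for all $T\le 2c+w$. If $T+w\le2c$ and $(\phi-1)(T-c)\ge c$, we find it exactly, and it does not depend on $w$.

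▷ In Sec. V-D, under the conditions of the main exact result, we extend the finite-horizon trading theorem of El-Yaniv et al. [2] and the prophet inequality of Hill and Kertz [3] to several units with look-ahead.

## II. Related Work

El-Yaniv et al. [2] solved one-way trading with a known number of prices, no rate limit and no look-ahead. Hill and Kertz [3] proved the corresponding stopping inequality for dependent variables, and the minimax regret version is studied in [4]. Lorenz et al. [5] treated multi-unit search, including cost minimization.

The closest work on horizons and rate limits is by Wang et al. [6]. For selling without look-ahead, they state the ratio of [2] with $T-c+1$ in place of the number of prices, and describe it as asymptotically optimal. Other recent extensions concern untrusted predictions [7] and demand charges [8].

Look-ahead windows have been analyzed for problems with switching costs [9], [10] and for a stochastic model of optimal investment [11]. We know of no earlier exact competitive ratio for trading with both a rate limit and a sliding window.

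We borrow three ideas. Buying just enough to maintain a target ratio comes from [2] and was developed in [1], [12]. Letting a new price replace the worst of the $c$ best prices is the input distributor of [1]. Geometric price sequences are the extremal inputs in [2], [3]. The mechanism for postponing purchases and its analysis are new.

## III. EV Charging Problem Formulation

Fix integers $1\le c\le T$ and $0\le w<T$. Write $[T]=\{1,\dots,T\}$ and $[x]^+=\max\{x,0\}$. One unit of energy is the most that can be charged in a slot. Prices satisfy $p(t)\in[p_{\min},p_{\max}]$ with $0<p_{\min}<p_{\max}$, and each missing unit costs $\alpha>p_{\min}$. The problem of [1] is
$$EVC:\quad \min\ \eta=\sum_{t=1}^Tp(t)v(t)+\alpha\Big(c-\sum_{t=1}^Tv(t)\Big)$$
$$\text{s.t.}\quad \sum_{t=1}^Tv(t)\le c,\qquad 0\le v(t)\le1\quad\forall t\in[T].\tag{1}$$

An online algorithm with look-ahead $w$ knows all the parameters, including $T$. It fixes $v(t)$ irrevocably after seeing the prices of the slots up to $\min\{t+w,T\}$. Its competitive ratio is the supremum of $\mathbb E[\eta]/OPT$ over price sequences fixed in advance, where $OPT$ is the offline optimum. Let $CR^*$ be the infimum of this ratio over all such algorithms, deterministic or randomized.

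**Remark:** Prices inside the window are exact. Our lower bounds therefore also apply to algorithms that observe them with independent noise. As in [1], the EV does not influence prices.

## IV. Optimal Offline Algorithm

Because $T$ is known and $T\ge c$, no unit need cost more than $\bar p=\min\{\alpha,p_{\max}\}$. Put $\Delta=\bar p-p_{\min}$ and $\phi=\bar p/p_{\min}$. Define the *value* of slot $t$ by
$$r(t)=[\bar p-p(t)]^+/\Delta\in[0,1],$$
and let $\mathrm{top}(r)$ be the sum of the $c$ largest values. The offline optimum charges in the $c$ cheapest slots, omitting those priced above $\alpha$.

**Lemma 1.** *We have $OPT=c\bar p-\Delta\,\mathrm{top}(r)$. Every feasible $v$ has $\eta\ge c\bar p-\Delta\sum_t r(t)v(t)$. Conversely, a feasible $v$ can be converted online, without additional look-ahead, into a feasible schedule with $\eta\le c\bar p-\Delta\sum_t r(t)v(t)$.*

It is thus enough to control, for a suitable $\beta>0$, the weighted regret
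$$R_\beta=\mathrm{top}(r)-\beta\sum_{t}r(t)v(t).$$

## V. Optimal Online Algorithms

### A. Online Algorithm with Look-ahead

Let $T_n=n(c+w)-\min\{c-1,w\}$.

**Definition 2.** A pair $(n,m)$, with $n\ge2$ an integer and $m\ge n$ real, is *admissible* if $T\le T_n+(m-n)c$.

The exact results use $m=n$. Fix an admissible pair and $\beta\in(0,m)$, and set
$$\varepsilon=\beta/m,\qquad a=1-\varepsilon,\qquad y=a^m .$$

*1) Leaders:* Place $c$ dummy slots of value $y$ before slot 1. Rank slots by value, with the earlier slot ranked higher in a tie. The *leaders* are the $c$ highest-ranked slots seen so far. A new slot $\tau$ is *admitted* if it becomes a leader, in which case it *displaces* the lowest leader $s$.

The ratio-maintaining rule of [1], [2] would give $\tau$ the *load* $\beta v(\tau)=1-r(s)/r(\tau)$. This ensures $R_\beta\le cy$. However, it can overfill the battery when more than $mc$ slots are admitted. We use the window to merge loads until at most $mc$ remain.

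*2) Pools, Claims and Seats:* Let
$$g=\big\lceil\min\{c,w+1\}/n\big\rceil,\qquad b=w+1-g\ge0 .$$
Divide the first $n(c+b)$ slots into $n$ consecutive *groups* of $c+b$ slots, appending slots of value 0 if $T<n(c+b)$. Since $ng\le\min\{c-1,w\}+n$, we have $n(c+b)\ge T_n$. Hence at most $(m-n)c$ slots lie in no group.

The *pool* of a group consists of its $b$ lowest-ranked revealed slots, or all its revealed slots if there are fewer than $b$. A revealed slot outside the pool never enters it later.

An admitted slot in the pool postpones part of its load as a *claim*. A claim has an owner, a size and a location, namely the slot at which it would be paid. Every admitted slot $h$, whose load $L_h$ is defined in (2) below, offers $n-1$ *seats* to the claims of other slots. Each seat can be used only once and has capacity
$$e_h=\min\Big\{\varepsilon,\ \frac{\beta-L_h}{n-1}\Big\}.$$

---

**Algorithm 1** Online algorithm $ALG_w(n,m,\beta)$. At each slot $t$:

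1. Reveal, in order, each unrevealed slot $\tau\le t+w$, and process it as follows.
   - (a) Suppose $\tau$ is admitted and displaces $s$. If $s$ has an open claim, *cancel* it and let $k_s$ be its current size. Otherwise let $k_s=0$. Set
$$L_\tau=1-(1-k_s)\,r(s)/r(\tau).\tag{2}$$
   - (b) If $\tau$ is in a group, update its pool. If the owner of an open claim leaves the pool, *close* the claim by booking its current size at its current location.
   - (c) If $\tau$ is admitted and in a pool, open a claim of size $\min\{L_\tau,\varepsilon\}$ located at $\tau$, and book the rest of $L_\tau$ at $\tau$. If $\tau$ is admitted and not in a pool, book all of $L_\tau$ at $\tau$.
2. For each open claim located at $t$, take an unused seat at a slot $h\in(t,t+w]$ that is in the owner's group and outside its pool. Book at $t$ any excess of the claim's size over $e_h$, and move the remaining claim to $h$.
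3. Output $v(t)=(\text{total amount booked at }t)/\beta$.

---

> **Example.** Take $T=5$, $c=2$, $w=1$, $p_{\min}=1$ and $\alpha=p_{\max}=9$, with $n=m=2$ and $\beta=1/2$. On the prices $(3,3,2,1,1)$, the rule without postponement asks for $57/28>c$ units. Algorithm 1 cancels the claim of slot 2 on seeing slot 3, and outputs $(\tfrac12,0,\tfrac57,\tfrac12,\tfrac14)$. It charges $55/28$ units and has $\eta=4=2\,OPT$.

*3) Analysis:* Claims are located only at the current slot or later ones, so no past decision is changed. The first two lemmas concern only the ranks of the slots.

**Lemma 3.** *If a claim is open in Step 2, its group is not fully revealed, and every revealed slot of that group outside the pool is a leader ranked above the owner. Moreover, Step 2 always finds a seat.*

Call an admitted slot a *survivor* if it does not own a cancelled claim.

**Lemma 4.** *There are at most $mc$ survivors. Every slot with a used seat is a survivor.*

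**Lemma 5.** *The output satisfies $0\le v(t)\le1$ for all $t$, and $R_\beta\le cy$.*

**Lemma 6.** *The output satisfies $\sum_t v(t)\le c$.*

Lemma 6 is the main step. A heavily loaded slot has small seats, which force claims to be partly paid early. But the worst load for the battery constraint turns out to be $\varepsilon$, so a heavier load leaves slack in that constraint. This slack covers the loss on all $n-1$ seats.

**Theorem 7.** *For every admissible $(n,m)$ and every $\beta\in(0,m)$, $ALG_w(n,m,\beta)$ is feasible and has $R_\beta\le c(1-\beta/m)^m$ on every input.*

*Proof:* By Lemma 3 the algorithm is well defined. It books only at admitted slots, and the appended slots are never admitted because $y>0$. Lemmas 5 and 6 give (1) and the regret bound. ∎

### B. Optimal Competitive Ratio

For the lower bound, we use $n$ blocks of $c$ equal prices, each hidden from the previous block by $w$ expensive slots.

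**Theorem 8.** *Let $n\ge2$ be an integer, $T\ge n(c+w)-w$ and $\beta\in(0,n)$. Every randomized algorithm with look-ahead $w$ has an input with $\mathbb E[R_\beta]\ge c(1-\beta/n)^n$. This holds even if the algorithm may violate the rate limit.*

For real $m>1$, let $G_m(\beta)=(1-\beta/m)^m-1+\beta$, and let $G_\infty(\beta)=e^{-\beta}-1+\beta$. These functions are convex and increasing on $[0,1]$, and vanish at 0 together with their derivatives. Hence the equation
$$1-\beta=(\phi-1)G_m(\beta)\tag{3}$$
has a unique root $\beta_m\in(0,1)$. Put $\pi_m=1/\beta_m$. This agrees with the definition in Sec. I. For example, $\pi_2=(1+\sqrt\phi)/2$. When $\alpha\le p_{\max}$, $\pi_\infty$ is the optimal ratio $\pi^*$ of [1, Eq. (13)].

**Lemma 9.** *For integers $n\ge2$,*
$$\pi_{n+1}-1\le\frac{n^2}{n^2-1}(\pi_n-1).$$
*Moreover, $\pi_n\to\pi_\infty$ and $\pi_n-1\ge(1-\frac1n)(\pi_\infty-1)$.*

**Theorem 10.** *Suppose $T\ge2c+w$, and let*
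$$n=\Big\lfloor\frac{T+w}{c+w}\Big\rfloor,\qquad m=n+\min\Big\{1,\frac{[T-T_n]^+}{c}\Big\}.$$
*Then $\pi_n\le CR^*\le\pi_m$, and a deterministic algorithm achieves the upper bound. In particular,*
$$CR^*=\pi_n\quad\text{if}\quad n(c+w)-w\le T\le n(c+w)-\min\{c-1,w\}.\tag{4}$$
*Whether or not the condition in (4) holds, $CR^*\le\pi_{n+1}\le1+\frac{n^2}{n^2-1}(\pi_n-1)$.*

*Proof:* For any real $x>1$ and $\beta=\beta_x$, equation (3) says that $\bar p(1-\beta)=\Delta(1-\beta/x)^x$. Therefore
$$\beta\Big(c\bar p-\Delta\sum_tr(t)v(t)\Big)-OPT=\Delta\big(R_\beta-c(1-\beta/x)^x\big).$$
With $x=n$, Lemma 1 and Theorem 8 give $CR^*\ge\pi_n$. Likewise, Lemma 1 and Theorem 7 give a deterministic $\pi_x$-competitive algorithm whenever some pair $(n',x)$ is admissible.

The pair $(n+1,n+1)$ is admissible because $T<(n+1)(c+w)-w\le T_{n+1}$. If $m<n+1$, then $(n,m)$ is also admissible. Lemma 9 gives the last inequality. ∎

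Taking $(T,c,w)=(n,1,0)$ shows that $\pi_n$ is the optimal ratio for $n$ prices without look-ahead or a binding rate limit. Two further consequences follow from Lemma 9 when $\alpha\le p_{\max}$. First, the departure time and the window together remove at most a fraction $1/n$ of the excess $\pi^*-1$. Second, if $T$ is unknown and unbounded, no fixed window improves on $\pi^*$.

### C. Short Charging Periods

For $T\le2c+w$, define
$$d=\min\Big\{T-c,\ \Big\lfloor\frac{T-w}2\Big\rfloor\Big\},\qquad \psi(x)=\frac{1+\sqrt{1+(\phi-1)x/c}}2 .$$

**Theorem 11.** *If $T\le2c+w$, then $\psi(d)\le CR^*\le\psi(2d)$. If $T+w\le2c$ and $(\phi-1)(T-c)\ge c$, then $CR^*=\psi(T-c)$.*

Thus, when $(\phi-1)(T-c)\ge c$, the first $2c-T$ slots of look-ahead have no worst-case value.

### D. Extension: One-way Trading and Prophet Inequalities

Theorems 7 and 8 match for every $\beta\in(0,n)$, so they settle other performance measures as well.

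**Corollary 12.** *Let $n\ge2$ be an integer with $n(c+w)-w\le T\le T_n$.*

*(i) Consider selling $c$ units in $T$ slots, at most one unit per slot, with look-ahead $w$ and $\theta=p_{\max}/p_{\min}$. The optimal competitive ratio is the root $\beta\in(1,n)$ of $\beta-1=(\theta-1)(1-\beta/n)^n$.*

*(ii) The minimax value of $\mathbb E[\eta]-OPT$ in EVC is $c\Delta(1-1/n)^n$.*

*(iii) Let $r$ have any joint distribution on $[0,1]^T$. A gambler selects at most $c$ slots, deciding on slot $t$ after seeing the values up to slot $t+w$, and may randomize. If $cV$ is the gambler's optimal expected total value, then*
$$\frac1c\,\mathbb E[\mathrm{top}(r)]\le nV-(n-1)V^{n/(n-1)}.$$
*For every $V\in(0,1)$, some distribution gives equality.*

For $c=1$ and $w=0$, parts (i) and (iii) reduce to the results of [2] and [3].

## VI. Performance Evaluation

We evaluate (4) at the parameters used in [1]: five-minute slots, $T=180$, $c=24$ and $p_{\max}/p_{\min}=4.54$. We take $\alpha=p_{\max}$. The entries are rounded optimal worst-case ratios, not simulation results.

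| Information available | Rounds $n$ | Optimal ratio |
|---|---|---|
| $T$ unknown, any fixed $w$ | $\infty$ | 1.82 |
| $T$ known, $w=2$ | 7 | 1.76 |
| $T$ known, $w=15$ | 5 | 1.73 |
| $T$ known, $27\le w\le28$ | 4 | 1.71 |
| $T$ known, $44\le w\le54$ | 3 | 1.66 |
| $T$ known, $78\le w\le132$ | 2 | 1.57 |

In this setting, a perfect preview of eleven hours guarantees no more than one of six and a half hours.

## VII. Conclusion

With a known departure time and exact look-ahead, rate-limited charging has the same optimal competitive ratio as trading over $\lfloor(T+w)/(c+w)\rfloor\ge2$ prices, provided that the condition in (4) holds. Outside that range and the exact regime of Theorem 11, we have proved only upper and lower bounds. The exact ratio there remains open, as does the case of forecasts whose errors grow across the window.

## VIII. Appendix

### A. Proof of Lemma 1

*Proof:* Since $\alpha\ge\bar p$ and $\sum_tv(t)\le c$,
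$$\eta\ge c\bar p-\sum_t(\bar p-p(t))v(t)\ge c\bar p-\Delta\sum_tr(t)v(t).$$
If $\alpha\le p_{\max}$, dropping all purchases at prices above $\alpha$ gives equality.

If $\alpha>p_{\max}$, use the schedule
$$v'(t)=\max\Big\{v(t),\ c-\sum_{\tau<t}v'(\tau)-(T-t)\Big\}.\tag{5}$$
By induction, the demand remaining before slot $t$ is at most $T-t+1$, so $v'(t)\le1$. Consider the first slot at which the second term attains the maximum. It exists because $\sum_tv(t)\le c$. From then on, the remaining demand equals the number of remaining slots. Thus $\sum_tv'(t)=c$ and $v'\ge v$. The cost of $v'$ is $c\bar p-\Delta\sum_tr(t)v'(t)$, which satisfies the required bound.

Maximizing $\sum_tr(t)v(t)$ subject to (1) now gives the formula for $OPT$. ∎

### B. Proof of Lemma 3

*Proof:* By Step 1, the owner $s$ of an open claim is a leader and lies in its pool. Every revealed slot of the group outside the pool ranks above $s$, so it is also a leader. If the group were fully revealed, there would be $c$ such slots, and $s$ could not be a leader. This proves the first assertion.

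Now suppose that all previous moves succeeded and that the claim of $s$ must move from $t$. Then $s\le t$, and the last slot of the group comes after $t+w$. So $t,\dots,t+w$ all belong to the group, and $t$ is among its first $c+b-w-1=c-g$ slots.

*Seats offered.* At most $b-1$ of the slots in $(t,t+w]$ are in the pool, since $s$ is in it. At least $w-b+1=g$ of them are therefore outside the pool. These are leaders, so they were admitted, and together they have at least $(n-1)g$ seats.

*Seats already used.* Consider a used seat at a slot $h\in(t,t+w]$. It was taken at some time $t'\le t$ by a claim whose owner $s'\le t'$ belongs to the same group. At that time $h>t$ had been revealed and $s'$ was still in the pool. Hence $s'$ was in the pool just after slot $t$ was revealed. The same is true of $s$.

A claim moves only when its location is the current slot. Thus each claim has used at most one seat after $t$, and the claim of $s$ has used none. The owners $s'$ and $s$ are therefore distinct. They all lie in one set of at most $b$ slots, and also among the first $c-g$ slots of the group. So the number of used seats in $(t,t+w]$ is at most
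$$\min\{b,c-g\}-1=\min\{w+1,c\}-g-1<(n-1)g .$$
An unused seat exists. ∎

### C. Proof of Lemma 4

*Proof:* Consider the $b$ members of a pool once its group is fully revealed. None is a leader, and each has been in the pool since it was revealed. If such a slot was admitted, it opened a claim that was never closed. It was also displaced, which cancelled the claim. So none of these slots survives, and each group has at most $c$ survivors. At most $(m-n)c$ slots lie outside the groups, giving at most $mc$ survivors in total.

When a seat at $h$ is taken, $h$ is a leader outside the pool by Lemma 3. Any claim of $h$ has not been cancelled, because $h$ has not been displaced. It is not open, because $h$ is outside the pool. It is therefore closed, and $h$ survives. ∎

### D. Proof of Lemma 5

*Proof:* Let $A$ be the set of admitted slots, $s(\tau)$ the slot displaced by $\tau$, and $\mathcal L$ the final set of leaders. Set $k_s=0$ for every slot without a cancelled claim.

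We first show by induction that
$$0<L_\tau\le1-y/r(\tau).\tag{6}$$
Let $s=s(\tau)$. Positivity follows from $r(s)<r(\tau)$. If $k_s=0$, then $(1-k_s)r(s)\ge y$ because every leader has value at least $y$. Otherwise $k_s\le L_s$, so $(1-k_s)r(s)\ge(1-L_s)r(s)\ge y$ by induction. Now (2) gives (6).

By Bernoulli's inequality, $L_\tau\le1-y\le m\varepsilon=\beta$. In particular, seat capacities are nonnegative. An admitted slot $h$ receives at most $L_h$ from its own load and at most $e_h$ from each seat. Hence
$$\beta v(h)\le L_h+(n-1)e_h\le\beta .$$
Other slots receive nothing.

The total amount booked on behalf of $\tau\in A$ is $L_\tau-k_\tau$. By Lemma 3, all of it is booked at slots of value at least $r(\tau)$. Equation (2) gives
$$L_\tau r(\tau)=r(\tau)-r(s(\tau))+k_{s(\tau)}r(s(\tau)).$$
The owner of each cancelled claim is displaced exactly once, so
$$\begin{aligned}\beta\sum_tr(t)v(t)&\ge\sum_{\tau\in A}(L_\tau-k_\tau)r(\tau)=\sum_{\tau\in A}\big(r(\tau)-r(s(\tau))\big)\\&=\sum_{s\in\mathcal L}r(s)-cy\ \ge\ \mathrm{top}(r)-cy .\end{aligned}$$
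∎

### E. Proof of Lemma 6

*Proof:* For $x<1$, let
$$F(x)=x+a\ln(1-x),\qquad B(x)=F(\varepsilon)-F(x).$$
Since $B'(x)=(x-\varepsilon)/(1-x)$, the function $B$ is convex with minimum $B(\varepsilon)=0$. In particular $F(\varepsilon)\ge F(0)=0$.

*Step 1: telescoping.* Taking logarithms of $1-L_\tau$ in (2) and summing,
$$\sum_{\tau\in A}\big[\ln(1-L_\tau)-\ln(1-k_\tau)\big]=c\ln y-\sum_{s\in\mathcal L}\ln r(s)\ge mc\ln a .$$
It follows that
$$\beta\sum_tv(t)=\sum_{\tau\in A}(L_\tau-k_\tau)\le\sum_{\tau\in A}\big[F(L_\tau)-F(k_\tau)\big]-mc\,a\ln a .\tag{7}$$

*Step 2: each slot pays for its seats.* We claim that
$$(n-1)B(e_h)\le B(L_h)\qquad\text{for all }h\in A.\tag{8}$$
This is clear if $e_h=\varepsilon$. Otherwise put $x=\varepsilon-e_h>0$. Since $\beta\ge n\varepsilon$,
$$1>L_h=\beta-(n-1)e_h\ge\varepsilon+(n-1)x .$$
In particular $x<a$, and
$$B(\varepsilon-x)=\int_0^x\frac{u\,du}{a+u}\le\int_0^x\frac{u\,du}{a-u}=B(\varepsilon+x).$$
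Convexity, $B(\varepsilon)=0$ and $n-1\ge1$ give
$$(n-1)B(\varepsilon+x)\le B(\varepsilon+(n-1)x)\le B(L_h),$$
which proves (8).

*Step 3: charging cancelled claims to seats.* Let $S$ be the set of survivors. Each $\tau\in S$ has $k_\tau=0$ and contributes $F(\varepsilon)-B(L_\tau)$ to the last sum in (7).

Each $\tau\in A\setminus S$ contributes $B(k_\tau)-B(L_\tau)$. Here $k_\tau$ is the minimum of $L_\tau$, $\varepsilon$, and the capacities of the seats that its claim used. If the minimum is $L_\tau$ or $\varepsilon$, the contribution is at most 0. Otherwise it is at most $B(e_h)$ for one of those seats, and we charge it to that seat.

No seat is used twice, and all used seats are at survivors. By (8) and Lemma 4,
$$\sum_{\tau\in A}\big[F(L_\tau)-F(k_\tau)\big]\le\sum_{h\in S}\big[F(\varepsilon)-B(L_h)+(n-1)B(e_h)\big]\le mc\,F(\varepsilon).$$
Substituting $F(\varepsilon)=\varepsilon+a\ln a$ in (7) yields $\beta\sum_tv(t)\le mc\,\varepsilon=\beta c$. ∎

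### F. Proof of Theorem 8

*Proof:* Let $a=1-\beta/n$. Place $n$ blocks of $c$ slots, with $w$ slots between consecutive blocks. They fit because $T\ge nc+(n-1)w$.

Draw $J\in[n]$ with $\Pr(J\ge i)=a^{i-1}$. For $i\le J$, give every slot of block $i$ the value $a^{n-i}$. All other slots have value 0. These values are realized by the prices $p(t)=\bar p-\Delta r(t)$.

During block $i$, the algorithm sees no slot of block $i+1$. Its expected purchase $X_i$ in block $i$ is therefore the same for every outcome $J\ge i$. Feasibility on the outcome $J=n$ gives $\sum_iX_i\le c$. Hence
$$\mathbb E\sum_tr(t)v(t)=\sum_{i=1}^na^{i-1}a^{n-i}X_i\le ca^{n-1}.\tag{9}$$
On the other hand,
$$\frac{\mathbb E[\mathrm{top}(r)]}c=a^{n-1}+\sum_{i=2}^na^{i-1}\big(a^{n-i}-a^{n-i+1}\big)=na^{n-1}-(n-1)a^n.\tag{10}$$
Since $\beta=n(1-a)$, we obtain $\mathbb E[R_\beta]\ge ca^n$. Some outcome of $J$ attains at least this average. The rate limit was not used. ∎

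### G. Proof of Lemma 9

*Proof:* Let $\rho=n^2/(n^2-1)$. On $[0,1]$,
$$\frac{G_{n+1}''(\beta)}{G_n''(\beta)}=\rho\,\frac{(1-\beta/(n+1))^{n-1}}{(1-\beta/n)^{n-2}}\le\rho .$$
Indeed, the last fraction equals 1 at $\beta=0$ and has logarithmic derivative $-(2-\beta)/((n-\beta)(n+1-\beta))<0$. Integrating twice gives $G_{n+1}\le\rho G_n$.

The first claim is immediate if $\beta_{n+1}\ge\beta_n$. Otherwise, since $G_n(\beta)/\beta$ is increasing, (3) gives
$$\pi_{n+1}-1=(\phi-1)\frac{G_{n+1}(\beta_{n+1})}{\beta_{n+1}}\le\rho(\phi-1)\frac{G_n(\beta_n)}{\beta_n}=\rho(\pi_n-1).$$
As $G_n\to G_\infty$ uniformly on $[0,1]$ and the limiting root is unique, $\pi_n\to\pi_\infty$. The last claim follows from $\prod_{j\ge n}j^2/(j^2-1)=n/(n-1)$. ∎

### H. Proof of Theorem 11

*Proof:* Put $q(t)=1-r(t)$ and
$$C=\sum_tq(t)v(t)+c-\sum_tv(t).$$
Let $C^*$ be the sum of the $c$ smallest $q(t)$. By Lemma 1, we may take $\eta=cp_{\min}+\Delta C$ and $OPT=cp_{\min}+\Delta C^*$. For $\pi=\psi(x)$ we have $4c\pi(\pi-1)=(\phi-1)x$, and so
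$$\eta-\pi\,OPT=\Delta\Big(C-\pi C^*-\frac x{4\pi}\Big).\tag{11}$$

*Lower bound.* Note that $d\le c$. Let $\pi=\psi(d)$ and $q_0=1/(2\pi)$. Use the following input.

- The first $d$ slots have $q=q_0$.
- Of the next $T-2d\ge w$ slots, $c-d$ have $q=0$ and $T-c-d$ have $q=1$.
- The last $d$ slots all have $q=1$ with probability $q_0$, and otherwise all have $q=0$.

The purchase $X$ in the first $d$ slots is independent of the outcome. If the last slots have $q=0$, then $C\ge q_0X$ and $C^*=0$. Otherwise the rate limit gives $C\ge d-(1-q_0)X$, and $C^*=dq_0$. Therefore
$$\mathbb E[C-\pi C^*]\ge d(q_0-\pi q_0^2)=\frac d{4\pi},$$
and (11) gives $CR^*\ge\psi(d)$.

In both algorithms below, we buy $u(t)\in[0,1]$ in slot $t$ and stop as soon as the total reaches $c$.

*An upper bound in terms of $N=T-w-1$.* Let $\pi=\psi(N)$. For $t\le N$, take $u(t)=[1-\pi q(t)]^+$. Then $q(t)u(t)\le1/(4\pi)$ and $1-u(t)\le\pi q(t)$. At slot $N+1$ all prices are known. Fix a set $I$ of $c$ slots attaining $C^*$, and for $t>N$ take $u(t)=1$ if $t\in I$ and 0 otherwise. Then
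$$C\le\sum_tq(t)u(t)+\sum_{t\in I}(1-u(t))\le\frac N{4\pi}+\pi C^* .$$
By (11), $CR^*\le\psi(N)\le\psi(2\lfloor(T-w)/2\rfloor)$.

*An upper bound in terms of $\ell=T-c$.* If $\ell=0$, take $u\equiv1$, which gives $C=C^*$. Otherwise let $\pi\ge1$, and let $\gamma>0$ satisfy
$$\gamma\ge\pi^{1-j}(1-1/j)^j\qquad\text{for all integers }j\ge1.\tag{12}$$
Keep $\ell$ registers, each initially equal to $\gamma/\pi$. At slot $t$, let $D(t)$ be the smallest register value. Take $u(t)=\min\{1,\pi D(t)/q(t)\}$, read as 1 if $q(t)=0$. Then raise that register to $\max\{D(t),q(t)\}$.

Suppose that a register is selected at $j\ge1$ slots with $u(t)<1$. It increases from $\gamma/\pi$ to at most 1, so the product of $D(t)/q(t)$ over these slots is at least $\gamma/\pi$. By the AM–GM inequality and (12), the sum of $1-u(t)$ over them is at most $j-j\pi(\gamma/\pi)^{1/j}\le1$. Hence $\sum_tu(t)\ge T-\ell=c$, and the battery is filled.

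The final registers sum to at least the sum of the $\ell$ largest $q(t)$. Consequently
$$\sum_t\min\{q(t),D(t)\}=\sum_tq(t)-\sum_t[q(t)-D(t)]^+\le C^*+\ell\gamma/\pi,$$
and
$$C\le\sum_t\min\{q(t),\pi D(t)\}\le\pi C^*+\ell\gamma .$$

Condition (12) always holds for $\gamma=1/(2\pi)$. Taking $\pi=\psi(2\ell)$ gives $CR^*\le\psi(2\ell)$. Together with the previous bound, this proves $CR^*\le\psi(2d)$.

*The exact regime.* Suppose $(\phi-1)\ell\ge c$. Then $\pi=\psi(\ell)\ge(1+\sqrt2)/2>1.2$. For $\gamma=1/(4\pi)$, condition (12) reads $\pi^{j-2}\ge4(1-1/j)^j$. It holds for $j=1,2$. For $j=3$, $j=4$ and $j\ge5$ it follows from $1.2>32/27$, $1.2^2>81/64$ and $1.2^3>4/e$, respectively. Thus $CR^*\le\psi(\ell)$. If $T+w\le2c$, then $d=\ell$ and the lower bound matches. ∎

### I. Proof of Corollary 12

*Proof:* The pair $(n,n)$ is admissible. By Theorems 7 and 8, the minimax value of $\mathbb E[R_\beta]$ is $c(1-\beta/n)^n$ for every $\beta\in(0,n)$.

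(i) Use the values $r(t)=(p(t)-p_{\min})/(p_{\max}-p_{\min})$. Rule (5) sells all $c$ units without increasing $R_\beta$. For the stated root $\beta$ and any schedule selling $c$ units, the offline revenue minus $\beta$ times the online revenue equals
$$(p_{\max}-p_{\min})\big(R_\beta-c(1-\beta/n)^n\big).$$
This gives both bounds.

(ii) Take $\beta=1$ and apply Lemma 1.

(iii) Round the output of Algorithm 1 by the standard method of systematic sampling. Draw $U$ uniformly from $[0,1)$, and select slot $t$ when $\lfloor U+\sum_{\tau\le t}v(\tau)\rfloor$ increases. This selects at most $c$ slots and, given $r$, selects slot $t$ with probability $v(t)$. Hence, for all $a\in(0,1)$,
$$\frac1c\,\mathbb E[\mathrm{top}(r)]\le n(1-a)V+a^n .$$
Taking $a=V^{1/(n-1)}$, or a limit if $V\in\{0,1\}$, proves the inequality.

For the distribution in the proof of Theorem 8, (9) shows that $V\le a^{n-1}$, and selecting the first block attains this value. Equation (10) then gives equality. ∎
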